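\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\F}{\mathbb F}\newcommand{\Z}{\mathbb Z}

\title{Translational metrics: the cyclic translates conjecture up to a constant factor, and exactly for lengths without small odd prime factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a subset of an abelian group of order $n$, and consider a family of subsets any two of which share a translate of $X$. For cyclic groups, Chung, Graham, Frankl and Shearer conjectured that the family has at most $2^{n-|X|}$ members. Equivalently, the basic subspaces of a translational metric are largest anticodes of diameter one. We prove this bound up to an absolute constant factor for all $n$ and $X$. We prove it exactly, for all $X$, when every odd prime factor of $n$ exceeds an absolute constant. For arbitrary $n$ we prove it, and determine the extremal families and the isometries of the metric, for all $X$ outside a class of $2^{n/2+O(\log n)}$ nearly periodic sets.
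\end{abstract}

\section{Introduction}

A combinatorial metric \cite{Gab} is given by a covering of the coordinates by \emph{basic sets}. The weight of a word is the least number of basic sets that cover its support. Pinheiro, Machado and Firer \cite{PMF} studied the geometry of these metrics through duality, linear isometries and extension of isometries. A basic question about this geometry is whether the covering can be read off from the distances. The words supported on a basic set $Y$ form a \emph{basic subspace}. It has $q^{|Y|}$ elements and is an \emph{anticode}, which here means a set of diameter at most one. These anticodes give the Singleton-type bound \cite{BS} for distance two. They need not be the largest: if the basic sets are all pairs of four coordinates, the five binary words of Hamming weight at most one form an anticode.

We consider \emph{translational metrics} (cf.\ \cite{MB}), in which the coordinates form a finite abelian group $G$ and the basic sets are the translates of one set $Y$. With $X=G\setminus Y$, an anticode is a set of words any two of which agree on a translate of $X$. For $G=\Z_n$ and $q=2$, the assertion that basic subspaces are largest anticodes is equivalent to the \emph{cyclic translates conjecture} of Chung, Graham, Frankl and Shearer \cite{CGFS}; see \cite[Conjecture 4.1]{Ell}. It was proved for intervals in \cite{CGFS,FSS} and again in \cite{Rus}, and for $|X|=3$ in \cite{FGHK}. Griggs and Walker \cite{GW} proved the analogue for translates that do not wrap around, and obtained infinitely many valid lengths for each fixed set of integers. We prove the following.

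\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $G$ be an abelian group of order $n$, let $X\subsetneq G$ and $Y=G\setminus X$, and let $\cM\subset\F_q^G$ be an anticode.
\begin{enumerate}
\item[(a)] In all cases, $|\cM|\le q^{|Y|+C}$.
\item[(b)] If $n$ has no odd prime factor at most $C$, then $|\cM|\le q^{|Y|}$.
\item[(c)] Suppose that no nonzero translation fixes $X$, or $X$ with one point removed, and that $|(X+h)\setminus X|>C$ for every $h\ne0$ of order at most $C$. Then $|\cM|\le q^{|Y|}$, with equality only for cosets of basic subspaces.
\end{enumerate}
\end{theorem}

Part (b) settles the conjecture for a set of lengths of positive density. Part (c) settles it in every length for all but $2^{n/2+O(\log n)}$ of the $2^n$ sets $X$. We do not prove the conjecture in full, and our constant is not explicit.

The proof adapts several known ideas: eigenvalue bounds from random hitting sets \cite{EFF}, the exponential moment proof of the level-one inequality (see \cite{Tal}), approximation by juntas \cite{DF}, bootstrapping near an extremal family \cite{EKL}, and the greedy construction of \cite{GW}. A related problem, on $K_t$-intersecting graph families, was recently solved for large $t$ in \cite{FH}.

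Section \ref{prel} fixes the notation. Section \ref{loc} confines a large family to few translates and gives the bound up to a constant. Section \ref{line} proves stability for translates in $\Z$. Section \ref{exact} obtains the exact bound by descending through subgroups. Section \ref{anti} deduces Theorem \ref{main} and describes the isometries.

\section{Preliminaries}\label{prel}

We write $\mu$ for the uniform probability measure on the subsets of a finite set $V$, and $\mu_s$ for the product measure with bias $s$. The \emph{projection} of a family $\cB$ to $U\subset V$ is $\{S\cap U:S\in\cB\}$, and it is measured in $2^U$. We use four standard facts.
\begin{enumerate}
\item[(H)] Two downsets are positively correlated, and an upset and a downset are negatively correlated (Harris; see \cite{Gri}).
\item[(S)] If a random set $H$ contains each point with probability at most $\rho$ and $\cB\neq\emptyset$, then the projection of $\cB$ to some value of $H$ has measure at least $\mu(\cB)^\rho$ (Shearer \cite{CGFS}).
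\item[(F)] For $0<\delta\le1/4$ and $\eta>0$ there is $k$ such that every upset is, for some $s\in[\frac12,\frac12+\delta]$, within $\mu_s$-measure $\eta$ of a family determined by at most $k$ points (Russo's formula and Friedgut's theorem \cite{Fri}; see \cite{DF}).
\item[(M)] Every upset satisfies $\mu_{1/q}(\cA)\le\mu(\cA)^{\log_2q}$ for $q\ge2$ \cite[Chapter 2]{Gri}.
\end{enumerate}

\begin{definition}
A \emph{system} consists of a finite abelian group $G$ acting freely on a finite set $V$, and a subset $X\subset V$. Its \emph{edges} are the sets $X_g=X+g$. We put $t=|X|$ and $p=2^{-t}$. For $B\subset G$, the $B$-\emph{trace} of $S\subset V$ is $\{g\in B:X_g\subset S\}$. A family is $B$-\emph{intersecting} if the $B$-traces of any two members, equal or not, meet. We omit $B$ when $B=G$ or when it is clear.
\end{definition}

The \emph{star} $\cE_g=\{S:X_g\subset S\}$ is intersecting and has measure $p$. The \emph{closure} of a $B$-intersecting family consists of all sets whose trace contains the trace of a member. It is a $B$-intersecting upset. A family equal to its closure is \emph{closed}.

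Let $d(h)=|X_h\setminus X|$. This function is symmetric and subadditive, and $\mu(\cE_h\mid\cE_g)=2^{-d(h-g)}$. Put $\Lambda_r=\{h:d(h)\le r\}$. For a subgroup $K$, let $P_K$ be the union of the $K$-orbits that have more than half of their points in $X$. Put $Z_K=X\triangle P_K$ and $m_K=|Z_K|$. Thus $m_K$ is the distance from $X$ to the nearest $K$-invariant set, and
\begin{equation}\label{dz}
d(h)=m_K-|Z_K\cap(Z_K+h)|\qquad(h\in K).
\end{equation}
So $d(h)=m_K$ for all but at most $m_K^2$ elements of $K$. We write $m=m_G$ and $P=P_G$.

\begin{lemma}\label{period}
If $m_K\ge1$, then $|K\cap\Lambda_{m_K/3}|\le\frac32\min\{m_K,|K|/2\}$. If $r\ge1$ and $|\Lambda_r|>27r$, then the subgroup $K$ generated by $\Lambda_r$ has $m_K<3r$.
\end{lemma}

\begin{proof}
The sum of $|Z_K\cap(Z_K+h)|$ over $h\in K$ equals the sum of $|Z_K\cap O|^2$ over the $K$-orbits $O$. This is at most $m_K\min\{m_K,|K|/2\}$, and the first claim follows from \eqref{dz}.

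For the second, suppose $m_K\ge3r$ and put $j=\lfloor m_K/3r\rfloor\ge m_K/6r$. In the Cayley graph of $K$ generated by $\Lambda_r$, the ball of radius $j$ about $0$ lies in $\Lambda_{m_K/3}$. So it is not all of $K$, and it has at most $3m_K/2$ elements. It contains $\lceil j/3\rceil$ disjoint translates of $\Lambda_r$, centred at distances $0,3,6,\dots$ from $0$. Hence $|\Lambda_r|\le27r$.\qed
\end{proof}

A $b$-\emph{family} is an indexed family $\cH$ of $b$-sets, $b\ge1$, with each point in at most $b$ of them. A set is \emph{hitting} if it meets every member of $\cH$. Families $\cB,\cB'$ \emph{cross-intersect} in $\cH$ if $S\cap S'$ contains a member of $\cH$ whenever $S\in\cB$ and $S'\in\cB'$.

\begin{lemma}\label{hit}
Let $H$ be a uniformly random hitting set of a $b$-family $\cH$. Put $\lambda(F)=\mathbb E(-1)^{|F\cap H|}$ and $\epsilon=2b2^{-b}$.
\begin{enumerate}
\item[(i)] If $F\ne\emptyset$, then $|\lambda(F)|\le\epsilon$.
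\item[(ii)] If $F$ has distinct points $i,j$ such that every member through $i$ is disjoint from every member through $j$, then $|\lambda(F)|\le\epsilon^2$.
\item[(iii)] If $\cB,\cB'$ cross-intersect in $\cH$, their indicators satisfy $\sum_F\lambda(F)\hat f(F)\hat f'(F)=0$, and $\mu(\cB)\mu(\cB')\le\epsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $i$ \emph{needed} if $H\cap e\subset\{i\}$ for some member $e\ni i$. By (H), this has probability at most $b2^{1-b}$. For $i\in F$, toggling $i$ is a sign-reversing involution on the hitting sets for which $i$ is not needed. This proves (i).

In (ii), toggling one of $i,j$ does not affect whether the other is needed. Toggle $i$ if it is not needed, and otherwise toggle $j$ if it is not needed. By (H), both are needed with probability at most $\epsilon^2$.

In (iii), $f(S)f'(S\triangle H)=0$ always. Taking expectations gives the identity. Then (i) and Parseval give $\mu(\cB)\mu(\cB')\le\epsilon\sqrt{\mu(\cB)\mu(\cB')}$.\qed
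\end{proof}

Put $X^+=X\setminus P$, $X^-=P\setminus X$, $b=|X^+|$ and $a=|X^-|$, so that $m=a+b$. For an intersecting upset $\cA$, let $\cD=\{P\setminus S:S\in\cA\}$. For $\cB\subset\cA$, let $\cB^+$ be its projection to $V\setminus P$.

\begin{lemma}\label{split}
Let $m\ge1$. The traces of the members of $\cA$ that do not contain $P$ lie in a common set of at most $a^3$ elements. Moreover,
\[
\mu(\cB)\le|\cD|2^{b-a}\mu(\cB^+)\,p,\qquad|\cD|\le m2^a,\qquad\mu(\cA^+)\le2m2^{-b}.
\]
In particular, $\mu(\cA)\le2m^2p$.
\end{lemma}

\begin{proof}
If $X_g\subset S$, then $P\setminus S\subset X^-+g$. Suppose some member omits a point of $P$. Its trace then has at most $a$ elements, and every member contains one of these edges $X_g$. This bounds $|\cD|$. If a member containing $X_g$ omits a point of $P$, then each $h$ in its trace has $X^-+h$ meeting $X^-+g$, which leaves at most $a^2$ choices. The first inequality holds because $p=2^{a-b-|P|}$. The last is trivial for $b=0$, and otherwise follows from Lemma \ref{hit}(iii) for the translates of $X^+$.\qed
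\end{proof}

\section{Localization}\label{loc}

The number of edges can be arbitrarily large compared with $m$. We first show that a large intersecting family essentially uses polynomially many of them. The absolute constants $m_0$ and $r_0$ below are taken sufficiently large.

\begin{proposition}\label{local}
Let $m\ge m_0$, and let $\cA$ be an intersecting upset with $\mu(\cA)\ge p/2$. There are $B\subset G$ with $|B|\le m^7$ and a closed $B$-intersecting family $\cJ$ such that $\mu(\cA\setminus\cJ)\le2^{-m/3}p$.
\end{proposition}

\begin{proof}
If $a\ge m/2$, the members containing $P$ have measure at most $2m2^{-a}p$. By Lemma \ref{split}, we may take the closure of the others.

Suppose $b>m/2$. We apply Lemma \ref{hit} to the sets $X^++g$. Let $f$ be the indicator of $\cA^+$ and $\nu=\mu(\cA^+)$. By Lemmas \ref{hit} and \ref{split}, $\epsilon/(4m^2)\le\nu\le\epsilon$. Let $W_i$ consist of $i$ and the points $j$ for which the disjointness condition in Lemma \ref{hit}(ii) fails. Then $|W_i|\le m^4$. Put $f_i=\mathbb E(f\mid S\cap W_i)-\nu$. That lemma gives
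\[
\nu^2\le\epsilon\sum_i\|f_i\|_2^2+\epsilon^2\nu,\qquad\text{so}\qquad\sum_i\|f_i\|_2^2\ge\frac{\nu}{8m^2}.
\]
The sets $W_i$ split into $m^8$ classes of pairwise disjoint sets. Some class $I$ has $\sigma:=\sum_{i\in I}\|f_i\|_2^2\ge\nu/(8m^{10})$.

Suppose that $f_i\le\theta:=m^{-12}$ everywhere, for all $i$. The $f_i$ with $i\in I$ are independent, and $\mathbb E(f_i\mid\cA^+)=\|f_i\|_2^2/\nu$. Jensen's inequality and $e^x\le1+x+x^2$ for $x\le1$ give
\[
e^{\sigma/(\theta\nu)}\le\nu^{-1}\prod_{i\in I}\mathbb Ee^{f_i/\theta}\le\nu^{-1}e^{\sigma/\theta^2}.
\]
Since $\nu\le\theta/2$ and $\ln(1/\nu)\le m$, we get $\sigma\le2\nu m^{-11}$, a contradiction. So, for some $W=W_i$, the projection of $\cA$ to $V\setminus(P\cup W)$ has measure at least $m^{-12}$.

Let $B_1=\{g:(X^++g)\cap W\ne\emptyset\}$ and $B_{k+1}=B_k+\{h:d(h)<m\}$. Then $|B_k|\le m^{2k+3}$. Put $B=B_2$. Let $\cB$ consist of the members of $\cA$ with empty $B_1$-trace. The projections of $\cA$ and $\cB$ to $V\setminus(P\cup W)$ cross-intersect in the sets $X^++g$ that avoid $W$. Hence $\mu(\cB^+)\le m^{12}\epsilon^2$ and $\mu(\cB)\le4m^{15}2^{-b}p$. The sets containing both an edge from $B_1$ and an edge from $B_3\setminus B$ have measure at most $m^{14}2^{-m}p$. Remove these sets and $\cB$ from $\cA$, and call the remainder $\cA'$.

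Let $U=P\cup(X^++B)$. Call $\omega\subset U$ \emph{heavy} if $\mu(\cA'\mid S\cap U=\omega)>\epsilon$. Each member of $\cA'$ contains an edge from $B_1$, so those for which $S\cap U$ is not heavy have measure at most $\epsilon m^5p$. By Lemma \ref{hit}(iii), any two heavy sets extend to members of $\cA'$ that share no set $X^++g$ disjoint from $U$. A common edge of these members is therefore indexed in $B_3$, hence in $B$, and so it lies in $U$. Thus the heavy sets are $B$-intersecting. Let $\cJ$ be their closure.\qed
\end{proof}

Keep this notation. Let $r$ be the largest integer in $[0,m/3]$ with $|\Lambda_r|\ge2^{r/4}$. By Lemma \ref{period}, $2^{r/4}\le3m/2$. Put $\Sigma=2^{(r+1)/4}+8$ and $\tau(s)=7\cdot2^{-s/4}+2^{-m/7}$. By the maximality of $r$, every $B'\subset G$ with $|B'|\le m^7$ satisfies
\begin{equation}\label{sums}
\sum_{h\in B'}2^{-d(h)/2}\le\Sigma,\qquad\sum_{h\in B',\ d(h)\ge s}2^{-d(h)/2}\le\tau(s)\quad(s>r).
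\end{equation}
Call a member of $\cJ$ $s$-\emph{wide} if its $B$-trace has elements $h,h'$ with $d(h-h')\ge2s$.

\begin{proposition}\label{descent}
We have $\mu(\cJ)\le\Sigma p$. For $s>r$, the $s$-wide members have measure at most $\Sigma\tau(s)p$. If $r\ge r_0$, there is a subgroup $K$ such that
\[
m_K<3r,\qquad2^{r/4}\le|K|<2^r,\qquad d(h)\ge16r^3\ \text{ for }h\notin K.
\]
In that case, after a translation of $\cA$ and $\cJ$, every member of $\cJ$ has nonempty $K$-trace, and some $K$-intersecting family $\cJ'$ satisfies $\mu(\cA\setminus\cJ')\le2^{-r^3}p$.
\end{proposition}

\begin{proof}
Let $A_0$ be a trace of least size among the members of $\cJ$. Every trace $A$ of a member satisfies $1\le|A_0|^{-1}\sum_{g\in A_0}\mathbf 1_{g\in A}|A|$. Taking expectations and using \eqref{sums} gives the first bound. If the member is $s$-wide and $g\in A$, then some $h\in A$ has $d(h-g)\ge s$. Since $\mu(\cE_h\cap\cE_{h'}\mid\cE_g)\le2^{-d(h-g)/2}2^{-d(h'-g)/2}$, the same inequality gives the second bound.

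Let $r\ge r_0$. By Lemma \ref{period}, there is a $\Lambda_r$-invariant set $P'$ with $|X\triangle P'|<3r$. Let $K$ be its stabilizer. Then $m_K<3r$ and $\Lambda_r\subset K\subset\Lambda_{3r}$, which gives the bounds on $|K|$. For $h\notin K$, the set $(P'+h)\setminus P'$ contains a $K$-orbit, so $d(h)\ge|K|-3r\ge16r^3$.

Let $\cJ'$ consist of the members of $\cJ$ that are not $8r^3$-wide. Then
\[
\mu(\cA\setminus\cJ')\le\bigl(2^{-m/3}+\Sigma\tau(8r^3)\bigr)p\le2^{-r^3}p,
\]
and in particular $\cJ'\ne\emptyset$. The $B$-trace of each member of $\cJ'$ lies in a coset of $K$. These traces meet one another, so the coset is always the same, and we translate it to $K$. The trace of any member of $\cJ$ meets them too.\qed
\end{proof}

\begin{theorem}\label{constant}
There is an absolute constant $C_1$ such that every intersecting family in every system has measure at most $C_1p$.
\end{theorem}

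\begin{proof}
We prove $\mu(\cA)/p\le C_1-1/(m+1)$ by induction on $m$. We may assume that $\cA$ is an upset of measure at least $p/2$. If $m=0$, all edges coincide. If $1\le m<m_0$ or $r<r_0$, the claim follows for large $C_1$ from Lemma \ref{split} or from $\mu(\cA)\le(\Sigma+1)p$. Otherwise apply the inductive hypothesis to $\cJ'$ in the system $(K,V,X)$. It gives $\mu(\cA)/p\le C_1-1/(3r)+2^{-r^3}\le C_1-1/(m+1)$.\qed
\end{proof}

Edges of bounded size need a different localization, for which we follow the method of \cite{DF}.

\begin{lemma}\label{robust}
For $b\ge2$ and $\eta>0$ there is $k$ with the following property. If two upsets cross-intersect in a $b$-family, then one of them has measure less than $\eta$ conditional on $S\cap Q=\emptyset$, for some $Q$ with $|Q|\le k$.
\end{lemma}

\begin{proof}
Let $I$ be uniform among the sets meeting each member of the $b$-family in at most one point. Let $U$ be an independent uniform set. The sets $S=U\cup I$ and $S'=U^c\cup I$ have the same law and share no member of the $b$-family.

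Fix a point $i$. Move from $I$ to $U$ all other points of $I$ that share a member with $i$, and put $i$ into $I$. This map preserves $S\setminus\{i\}$ and is at most $4^{b^2}$-to-one. So, given $S\setminus\{i\}$, we have $i\in I$ with probability at least $2\delta:=4^{-b^2}$, and $i\in S$ with probability at least $\frac12+\delta$. Thus $S$ stochastically dominates $\mu_{1/2+\delta}$, and one of the two upsets, say $\cB$, has $\mu_{1/2+\delta}(\cB)\le\frac12$.

We may assume $\eta<1$. By (F), $\cB$ is within $\mu_s$-measure $\eta/4$ of a family determined by a bounded set $Q$. The complement of that family has $\mu_s$-measure greater than $\frac14$. Hence $\mu_s(\cB\mid S\cap Q=\omega)<\eta$ for some $\omega$, and monotonicity finishes the proof.\qed
\end{proof}

\begin{proposition}\label{junta}
Let $b\ge2$ and $\eta>0$, and let the upset $\cA$ cross-intersect itself in a $b$-family $\cH$. There is a family $\cJ$ with $\mu(\cA\setminus\cJ)\le3\eta$ that cross-intersects itself in a subfamily of $\cH$ whose size is bounded in terms of $b$ and $\eta$.
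\end{proposition}

\begin{proof}
Take $k$ from Lemma \ref{robust} and let $J_0=\emptyset$. Given $J_l$, let $J_l^*$ be its union with all members of $\cH$ that meet it. For each $\omega\subset J_l^*$, choose a set $Q_\omega$ of at most $k$ points outside $J_l^*$ that minimizes
\[
u(\omega)=\mu(\cA\mid S\cap J_l^*=\omega,\ S\cap Q_\omega=\emptyset).
\]
Put $J_{l+1}=J_l^*\cup\bigcup_\omega Q_\omega$ and $f_l=\mu(\cA\mid S\cap J_l)$. By orthogonality, some bounded $l$ has $\|f_{l+1}-f_l\|_2^2\le2^{-k-2}\eta^3$. Call $\omega$ \emph{bad} if $u(\omega)<f_l(\omega)-\eta$. Then the bad sets have measure at most $\eta/4$.

Call $\alpha\subset J_l$ \emph{good} if $f_l(\alpha)\ge2\eta$ and fewer than half of its extensions to $J_l^*$ are bad. Let $\cJ=\{S:S\cap J_l\text{ is good}\}$, so that $\mu(\cA\setminus\cJ)\le3\eta$. Suppose two good sets share no member of $\cH$. They have extensions that are not bad and are complementary on $J_l^*\setminus J_l$. The fibres of $\cA$ over these extensions cross-intersect in the members disjoint from $J_l^*$. Both extensions have $u\ge\eta$, contradicting Lemma \ref{robust}.\qed
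\end{proof}

\section{Translates on the Line}\label{line}

A \emph{line system} consists of the edges $X_g=X+g$, $g\in B$, inside a finite set $V\subset\Z$, where $X$ and $B$ are nonempty finite sets of integers. We keep the previous terminology. In this section, a sum of two subsets of $V$ is their symmetric difference. The first lemma refines the construction of \cite{GW} by prescribing one codeword.

\begin{lemma}\label{code}
Every hitting set $H$ of a line system belongs to a $t$-dimensional code $\cC\subset\F_2^V$ for which every edge is an information set.
\end{lemma}

\begin{proof}
The case $t=1$ is clear. For $t\ge2$, choose the columns $v_i\in\F_2^t$ of a generator matrix from left to right, keeping those in each edge independent. The first coordinate of $v_i$ must be $\mathbf 1_H(i)$, which confines $v_i$ to an affine hyperplane $\Pi$. For each $k$, the point $i$ is the $k$-th element of at most one edge, and that edge forbids a subspace $L_k$ of dimension $k-1$.

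If $i\in H$, these subspaces cover at most $\sum_{k=2}^t2^{k-2}<2^{t-1}$ points of $\Pi$. If $i\notin H$, then $L_t\ne\Pi$ because $H$ is hitting; when no edge ends at $i$, take any linear hyperplane $L_t\ne\Pi$. The other subspaces cover at most $\sum_{k=2}^{t-1}2^{k-2}$ of the $2^{t-2}$ points of $\Pi\setminus L_t$. In both cases a choice remains.\qed
\end{proof}

All nonzero words of $\cC$ are hitting. So an intersecting family meets each coset of $\cC$ at most once, and its measure is at most $p$.

\begin{lemma}\label{dual}
Let $\cD$ be a downset in a line system such that the union of any two members lies in an edge. If $|\cD|\ge2^t$, then some edge belongs to $\cD$.
\end{lemma}

\begin{proof}
For each code from Lemma \ref{code}, the map $D\mapsto\sum_{i\in D}v_i$ is injective on $\cD$, hence a bijection onto $\F_2^t$. Therefore $\sum_{D\in\cD}(-1)^{|D\cap H|}=0$ for every hitting set $H$. Let $U=\bigcup\cD$. By adjoining $V\setminus U$, we see that the sum vanishes for every $H\subset U$ that meets all edges inside $U$. Taking $H=\emptyset$ shows that there is such an edge $X_g$. It is unique, since the diameter of $U$ is at most that of $X$. So the Fourier coefficients of $\mathbf 1_\cD$ on $2^U$ vanish at all sets meeting $X_g$. Membership in $\cD$ thus does not depend on the points of $X_g$, and $\emptyset\in\cD$ gives $X_g\in\cD$.\qed
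\end{proof}

Let $\cJ$ be a closed intersecting family, $g\in B$ and $j=\max X_g$. Call $S$ \emph{pivotal} if $S\in\cJ$ and $S\setminus\{j\}\notin\cJ$. Let $\cP_g$ be the family of pivotal sets in which $X_g$ is the only edge through $j$. Membership in $\cP_g$ depends only on the trace. The next argument resembles the spread of decisiveness in Arrow's theorem. Its constants do not depend on $t$.

\begin{proposition}\label{stable}
For all $c,\eta>0$ there is $\delta>0$ such that, in every line system with $t\ge2$, the conditions $\mu(\cJ)\ge(1-\delta)p$ and $\mu(\cP_g)\ge cp$ imply $\mu(\cE_g\setminus\cJ)\le\eta p$.
\end{proposition}

\begin{proof}
Consider a sequence of examples with $c$ fixed and $\delta\to0$. Probabilities refer to a uniform $S\in\cE_g$. We write $\approx$ between events whose symmetric difference has probability tending to zero.

\emph{Step 1: moving pivotal sets.} Call $H\subset V\setminus X_g$ a \emph{move} if it meets every edge that avoids $j$. We claim that every move satisfies
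\begin{equation}\label{move}
\Pr(S\in\cP_g,\ S+H\text{ is not pivotal})\le\delta.
\end{equation}
Take a code $\cC$ containing $H+\{j\}$. The sets $S+\{j\}$ represent each coset once. So, with probability at least $1-\delta$, some $w\in\cC$ has $S'=S+\{j\}+w\in\cJ$. Let $S\in\cP_g$. Then $w\ne0$. A common edge $e$ of $S$ and $S'$ avoids $w+\{j\}$ and meets $w$, so $w\cap e=\{j\}$. This forces $e=X_g$ and $w=H+\{j\}$. Hence $S+H\in\cJ$, while $S+H+\{j\}\notin\cJ$ because it lies in the coset of $S$. This proves \eqref{move}.

\emph{Step 2: a supply of moves.} Let $L$ be the set of maxima of the edges through $j$ other than $X_g$, and let $V_0=V\setminus(X_g\cup L)$. The \emph{tip} of an edge $X_h$ avoiding $j$ is its maximum if $h>g$, and its minimum if $h<g$. The tips are distinct and lie in $V_0$, so $V_0$ is a move.

Let $T$ be the set of tips whose edge has no other point in $V_0$. Join each remaining tip to another point of its edge in $V_0$. Every subgraph of the resulting graph has average degree at most two, so the graph is 3-colourable. If $F\subset V_0\setminus T$ is monochromatic, then $V_0+F$ is a move. Hence every subset of $V_0\setminus T$ is a sum of six moves contained in $V_0$.

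Let $T^+=\{i\in T:i>j\}$. An edge $X_h$ with $h<g$ avoids $L$. If its tip is in $T$, it contains $X_g\setminus\{j\}$, which determines its maximum. Thus $|T\setminus T^+|\le1$.

Let $\cH$ consist of the edges other than $X_g$ that meet $\{j\}\cup T^+$. None of them lies in $X_g\cup T$. Indeed, those through $j$ meet $L$. Any other such edge $X_h\subset X_g\cup T$ has $h>g$ and its tip in $T$. It would then contain $X_g\setminus\{j\}$, and hence $\min X_g$, which is impossible.

\emph{Step 3: discarding the edges of $\cH$.} An edge with its tip in $T$ meets $X_g\cup L$, so $|T|\le2t^2$ and $|\cH|\le3t^3$. If $d(h)\le k<t$, then $h$ is a difference of two of the $k+1$ largest elements of $X$. It follows that $\sum_{e\in\cH}2^{-|e\setminus X_g|/2}$ is bounded by an absolute constant. This has the following consequence.
\begin{quote}
$(*)$ Let $M$ and $F$ be disjoint subsets of $V\setminus X_g$, with $M$ meeting every edge of $\cH'\subset\cH$. Let $\cO$ be the event that neither $S$ nor $S+F$ contains an edge of $\cH'$. If $\cB$ does not depend on the points of $M$ and $\Pr(\cB\cap\cO)\to0$, then $\Pr(\cB)\to0$.
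\end{quote}
To see this, fix $\zeta>0$. After removing boundedly many edges from $\cH'$, the probabilities of the others sum to at most $\zeta$. Choose a bounded set $M_0\subset M$ meeting the removed edges. Conditioning on $S\cap M_0=\emptyset$ gives $\Pr(\cB)\le2^{|M_0|}\Pr(\cB\cap\cO)+2\zeta$.

\emph{Step 4: invariance.} Let $\cG$ be the event that $\Pr(S\text{ is pivotal}\mid S\cap V_0)\ge1-\sqrt\delta$. Let $\Omega$ be the event that $S$ contains no edge through $j$ other than $X_g$. Then $\Pr((\cG\cap\Omega)\setminus\cP_g)\le\sqrt\delta$. Add a uniform subset of $L$ to a move $H\subset V_0$ and average \eqref{move}. This gives
\begin{equation}\label{pg}
\Pr(S\in\cP_g,\ S+H\notin\cG)\le\sqrt\delta.
\end{equation}
Apply $(*)$ to $\cB=\{S\in\cG,\ S+H\notin\cG\}$, with $M=L$, $F=\emptyset$ and the edges of $\cH$ through $j$. We find that $\cG\approx\cG+H$, uniformly in $H$. With \eqref{pg}, this gives $\cP_g\approx\cG\cap\Omega$.

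By Step 2, $\cG\approx\cG+F$ uniformly for $F\subset V_0\setminus T$. Averaging over $F$ shows that $\cG\approx\cG'$ for an event $\cG'$ depending only on $S\cap T$.

Now let $F\subset T^+$. If neither $S$ nor $S+F$ contains an edge of $\cH$, then both lie in $\Omega$ and they have the same trace. So both or neither belong to $\cP_g$. Apply $(*)$ to $\cB=\cG'\triangle(\cG'+F)$, with $\cH'=\cH$ and $M=V\setminus(X_g\cup T)$. We again obtain $\cG\approx\cG+F$, uniformly in $F$.

Every subset of $V_0$ is the sum of a subset of $V_0\setminus T$, a subset of $T^+$, and possibly $V_0$. Thus $\cG\approx\cG+F$ uniformly for all $F\subset V_0$. Averaging gives $\Pr(\cG)(1-\Pr(\cG))\to0$. Since $\Pr(\cG)\ge c-o(1)$, we conclude that $\Pr(\cG)\to1$, and so $\Pr(\cJ)\to1$.\qed
\end{proof}

\begin{lemma}\label{seed}
For every $t\ge2$ there is $c>0$ such that every closed intersecting family of measure at least $p/2$, in a line system with edges of size $t$, has $\mu(\cP_g)\ge cp$ for some $g$.
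\end{lemma}

\begin{proof}
By Lemma \ref{robust}, there is a bounded set $Q$ such that $S\in\cJ$ and $S\setminus Q\notin\cJ$ with probability at least $p/4$. Draw an arrow from $i$ to $\max e$ whenever $i\in e\subset S$ for an edge $e$ and $i<\max e$. For each $k\in[1,t-1]$, at most one edge through $i$ has exactly $k$ points larger than $i$. Along a path, these sets of larger points are disjoint. So the probability of a path of length $l$ from $Q$ is at most $|Q|(1-2^{1-t})^l$, which is at most $p/8$ for a bounded $l$.

Hence, with probability at least $p/8$, the first event holds and the set $R(S)\supset Q$ of points reachable from $Q$ lies in a fixed bounded set $R$. Delete points of $R(S)$ from $S$ for as long as the result stays in $\cJ$. The final set $S^*$ meets $R(S)$; let $j$ be their largest common point. Then $S^*\setminus\{j\}\notin\cJ$, so $S^*$ contains an edge through $j$. Every such edge ends at $j$. Thus $S^*\in\cP_g$ for the edge $X_g$ ending at $j\in R$. The map $S\mapsto S^*$ is at most $2^{|R|}$-to-one, and the lemma follows.\qed
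\end{proof}

\section{The Exact Bound}\label{exact}

We return to systems over finite groups. A member of an intersecting family that lies outside a star excludes many sets of that star. The next lemma measures this loss.

\begin{lemma}\label{loss}
Let $\cA$ be intersecting, let $\emptyset\ne\cB\subset\cA\setminus\cE_0$, and let $\alpha$ be the measure of the projection of $\cB$ to $V\setminus X$. Let $\cO$ be a downset in $2^{V\setminus X}$, and let $H\subset V\setminus X$ be a random set containing each point with probability at most $\rho$. Suppose that every edge contained in a member of $\cB$ either always meets $H$, or lies in no set $X\cup U$ with $U\in\cO$. Then $\mu(\cE_0\setminus\cA)\ge\mu(\cO)\alpha^\rho p$.
\end{lemma}

\begin{proof}
By (S), fix a value of $H$ to which $\cB$ projects with measure at least $\alpha^\rho$. The sets $U\subset V\setminus X$ with $U\cap S\cap H=\emptyset$ for some $S\in\cB$ form a downset of measure at least $\alpha^\rho$. If such a $U$ lies in $\cO$, then $X\cup U$ shares no edge with $S$, so $X\cup U\notin\cA$. Now apply (H).\qed
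\end{proof}

\begin{definition}
A system is $C$-\emph{admissible} if no nonzero element of $G$ fixes $X$, or $X$ with one point removed, and $d(h)>C$ for every $h\ne0$ of order at most $C$.
\end{definition}

Admissibility passes to $(K,V,X)$ for every subgroup $K$. In an admissible system with $K\ne0$, call $h\in K$ \emph{far in} $K$ if $d(h)=m_K$. We handle the far edges in Lemma \ref{loss} as follows.
\begin{itemize}
\item If $P_K\not\subset X$, choose $y_K\in P_K\setminus X$. By \eqref{dz}, it lies in every far edge. We require the members of $\cO$ to omit $y_K$, and put $H_K=\emptyset$ and $\rho_K=0$.
\item If $P_K\subset X$, then $m_K\ge2$, and each far edge $X_h$ contains the set $Z_K+h$, which avoids $X$. Give the points independent uniform labels in $[0,1]$. Let $H_K$ consist of the points of least label in these sets.
\end{itemize}
In the second case, a point with label $x$ lies in $H_K$ with probability at most $m_K(1-x)^{m_K-1}$. So each point lies in $H_K$ with probability at most $\min_{x\in[0,1]}(x+(1-x)^{m_K})$, which is at most
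\[
\rho_K=\min\{3/4,\ (1+\ln m_K)/m_K\}.
\]

\begin{theorem}\label{sharp}
There is an absolute constant $C_2$ with the following property. If $\cA$ is intersecting in a $C_2$-admissible system and $\mu(\cA)\ge(1-2^{-m}/C_2)p$, then
\[
\mu(\cA)+\mu(\cA\setminus\cE_g)\le p\qquad\text{for some }g.
\]
In particular, the stars are the only largest intersecting families in such a system.
\end{theorem}

\begin{proof}
Otherwise, for each positive integer $N$, choose a counterexample for $C_2=N$ with $m$ least. We may assume that $\cA$ is an upset, and clearly $G\ne0$. Limits and boundedness are taken along a nonprincipal ultrafilter on the values of $N$, and statements are meant for almost all $N$. Positive constants $c$ may depend on the sequence. We first find a star close to $\cA$, in three cases.

\smallskip
\emph{Case 1: $m$ is bounded.} Since $d\le m$, the ultraproduct of the groups is torsion-free. Its finitely generated subgroups are free, so they have homomorphisms to $\Z$ that are injective on any given finite set. Consequently, boundedly many translates of a bounded subset of $V$ are isomorphic to a line system; different orbits are placed far apart in $\Z$.

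By Proposition \ref{junta} and Lemma \ref{code}, $\mu(\cA^+)\le(1+o(1))2^{-b}$ when $b\ge2$. For $b\le1$ this is trivial. Suppose $a\ge1$. Then Lemma \ref{split} gives $|\cD|\ge2^a$, and shows that boundedly many translates of $X^-$ suffice to contain the unions of pairs from $\cD$. By Lemma \ref{dual}, some member of $\cA$ has $P\setminus S=X^-+g$. The stabilizer of $X^-$ has order at most $a$, so it is trivial. This member therefore has trace $\{g\}$, and $\cA\subset\cE_g$ is not a counterexample.

Hence $a=0$ and $b\ge2$, and all members of $\cA$ contain $P$. Apply Proposition \ref{junta} to $\cA^+$ with an arbitrarily small fixed $\eta$. Then apply Lemma \ref{seed} and Proposition \ref{stable} to the closure of the resulting family, whose measure is at most $2^{-b}$. We obtain $\mu(\cA\setminus\cE_g)=o(p)$ for some $g$.

\smallskip
In the other two cases $m\to\infty$, and we use $B$, $\cJ$ and $r$ from Section \ref{loc}.

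\smallskip
\emph{Case 2: $r$ is bounded.} We show that $\cJ$ lies in a star. Let $\Gamma$ be the subgroup of the ultraproduct on which $d$ is finite. It is torsion-free by admissibility. For fixed $s\ge1$, the set $\Lambda_s$ has bounded size, and we identify it with a ball in $\Gamma$. We have $|\Lambda_s|\le27s$, since otherwise Lemma \ref{period} gives a nonzero finite subgroup inside $\Lambda_{3s}$.

This growth bound shows that $\Gamma$ has rank at most one. It also shows that $\ell(h)=\lim_kd(kh)/k$ is at least $1/27$ for $h\ne0$. Since $\ell(kh)=|k|\ell(h)$, the group $\Gamma$ is trivial or infinite cyclic.

By Proposition \ref{descent}, some member of $\cJ$ is not $s_0$-wide, for a fixed $s_0$. Inside its trace choose a trace $A_0$ of a member that is minimal under inclusion. Translate so that $0\in A_0$. If $\Gamma=0$, then $A_0=\{0\}$ and $\cJ\subset\cE_0$. So let $h$ generate $\Gamma$.

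We have $|X+A_0|=t+O(1)$. By (H) and \eqref{sums}, the sets with $B$-trace exactly $A_0$ have measure at least $cp$. The same holds for the trace $\{g\}$, for each $g\in A_0$. Fix a large $s$ and put $B'=B\cap\Lambda_{4s}$. Let $\cJ_s$ consist of the sets whose $B'$-trace contains the $B$-trace of a member of $\cJ$. It is a closed $B'$-intersecting family and contains all members of $\cJ$ that are not $s$-wide. So $\mu(\cJ_s)\ge(1-\delta)p$, where $\delta$ is as small as we wish and $c$ does not depend on $s$.

We now turn $B'$ into a line system. We have $B'\subset\{kh:|k|\le L\}$ with $L=108s$. Read the indicator of $X$ along the orbits of $\langle h\rangle$ as cyclic binary words. Their length tends to infinity, and the nonconstant ones have $2d(h)$ runs in total. So each word contains $0^{2L}$ or $1^{2L}$. Some word contains both. Otherwise $X$ would be within distance $2Ld(h)$ of an $h$-invariant set, giving $\ell(h)=0$.

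Regard the nonconstant windows of length $2L+1$, with multiplicity, as arcs of the de Bruijn graph on words of length $2L$. They form a balanced connected multigraph. An Euler circuit starting at $0^{2L}$ spells the indicator of a finite set $X'\subset\Z$, with $|X'|\ge2$, that has the same multiset of nonconstant windows. The window centred at a point records which edges contain that point. Therefore the families $(X+kh)_{|k|\le L}$ and $(X'+k)_{|k|\le L}$ are isomorphic, apart from points lying in all edges or in none. In particular, each nonempty trace has the same measure in both, relative to the measure of a star.

Let $g$ be the largest element of $A_0$ in this line system. By the minimality of $A_0$, the sets with trace $A_0$ belong to $\cP_g$. For $s$ large, Proposition \ref{stable} gives $\mu(\cE_g\setminus\cJ_s)<cp$. So $\cJ_s$ contains a set with trace $\{g\}$. It follows that $\{g\}$ is the trace of a member of $\cJ$, and $\cJ\subset\cE_g$. In this case we put $K=0$.

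\smallskip
\emph{Case 3: $r\to\infty$.} Take $K$ and $\cJ'$ from Proposition \ref{descent}. Admissibility gives $|K|>N$ or $3r>N$, so $N<2^r$. Hence $2^{-m}/N+2^{-r^3}\le2^{-m_K}/N$. Since $m_K<m$, the theorem with $C_2=N$ applies to $\cJ'$ in the system $(K,V,X)$. It gives $g\in K$ with $\mu(\cJ'\setminus\cE_g)\le p-\mu(\cJ')$. Thus $\mu(\cA\setminus\cE_g)\le3\cdot2^{-r^3}p$.

\smallskip
\emph{Conclusion.} Translate so that $g=0$. Put $\gamma=\mu(\cA\setminus\cE_0)/p$ and $\xi=\mu(\cE_0\setminus\cA)/p$. It suffices to prove $\xi\ge2\gamma$, since then $\cA$ is not a counterexample. We use Lemma \ref{loss} and the treatment of far edges given above. The condition $X_h\not\subset X\cup U$ defines a downset of measure $1-2^{-d(h)}\ge\frac12$ for $h\neq0$. We combine such conditions by (H).

In Case 1, take $\cB=\cA\setminus\cE_0$ and $H=H_G$. Let $\cO$ exclude the edges $X_h$, $h\ne0$, that are not far in $G$. All members of $\cB$ contain $P$, so $\alpha\ge\gamma2^{-m}$. Since $\gamma\to0$,
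\[
\xi\ge2^{-m^2}(\gamma2^{-m})^{3/4}\ge2\gamma.
\]

In Cases 2 and 3, split $\cA\setminus\cE_0$ into $\cB_1$, the members with empty $K$-trace, and $\cB_2$, the rest. Put $\gamma_i=\mu(\cB_i)/p$. We show that $\xi\ge4\gamma_i$ whenever $\cB_i\ne\emptyset$. Let $\cO_1$ exclude the edges $X_h$, $h\notin K$, that are not far in $G$, and also the point $y_G$ if it is defined. By \eqref{sums} and Proposition \ref{descent}, $\mu(\cO_1)\ge c$.

The family $\cB_1$ is disjoint from $\cJ$, so $\gamma_1\le2^{-m/3}$. Use $\cO_1$ and $H_G$. If $P\not\subset X$, we get $\xi\ge c\ge4\gamma_1$. Otherwise $\alpha\ge\gamma_12^{-m}$, and
\[
\xi\ge c(\gamma_12^{-m})^{\rho_G}\ge c\sqrt{\gamma_1}/(2m)\ge4\gamma_1.
\]

The family $\cB_2$ can be nonempty only in Case 3. Some $h\in K$ has $\mu(\cB_2\cap\cE_h)\ge2^{-r}\gamma_2p$. Since $d(h)<3r$, this gives $\alpha\ge2^{-4r}\gamma_2$. Use $H=H_G\cup H_K$, for which $\rho\le4/5$. To the conditions defining $\cO_1$, add the exclusion of the edges $X_h$, $0\ne h\in K$, that are not far in $K$, and of $y_K$ if it is defined. Since $\gamma_2\le3\cdot2^{-r^3}$,
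\[
\xi\ge c\,2^{-9r^2-4r}\gamma_2^{4/5}\ge4\gamma_2.
\]
Thus $\xi\ge2\gamma$ in every case, a contradiction.\qed
\end{proof}

\section{Anticodes and Isometries}\label{anti}

Now let $V=G$. The indicator vectors of an intersecting family form a binary anticode. In the other direction we use a standard compression (cf.\ \cite{AK,CGFS}).

\begin{lemma}\label{compress}
For every anticode $\cM\subset\F_q^G$ there is an intersecting upset $\cA$ with $|\cM|\le q^n\mu(\cA)^{\log_2q}$. If the stars are the only largest intersecting families, then the cosets of basic subspaces are the only largest anticodes.
\end{lemma}

\begin{proof}
Fix a coordinate $i$ and a symbol $u\ne0$. In each word with $x_i=u$, replace this symbol by $0$, unless the resulting word is already in $\cM$. The size is unchanged, and the result is an anticode. Indeed, suppose $x$ is changed and $y$ is not. If $y_i\ne u$, the original words agree on an edge avoiding $i$. If $y_i=u$, compare $x$ with the word of $\cM$ obtained from $y$ by setting $y_i=0$.

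Repeating the operation gives an anticode $\cM^*$ closed under replacing symbols by $0$. Given $x,y\in\cM^*$, set to zero the coordinates of $x$ at which it agrees with $y$. The new word agrees with $y$ only at common zeros of $x$ and $y$. So the zero sets generate an intersecting upset $\cA$. We have $|\cM|\le q^n\mu_{1/q}(\cA)$, and (M) gives the first claim.

Suppose the stars are the only largest families and $|\cM|=q^{n-t}$. Then $\cA=\cE_g$, and $\cM^*$ is the space of words vanishing on $X_g$. It remains to show that an anticode whose compression at $i$ is a coset of this space is itself such a coset. Compression preserves the number of words on each line in direction $i$, so this is clear if $i\notin X_g$.

If $i\in X_g$, the anticode is constant on $X_g\setminus\{i\}$, takes each value $y$ on $G\setminus X_g$ once, and has some value $\phi(y)$ at $i$. We have $\phi(y)=\phi(y')$ whenever the support of $y-y'$ meets every set $X_h\setminus X_g$ with $i\notin X_h$. At most one singleton occurs among these sets. For if $\{j\}$ and $\{j'\}$ both occur, the sets containing $X_g\setminus\{i\}$ and at least two of $i,j,j'$ form an intersecting family of measure $p$ that is not a star. So $\phi$ is invariant under adding multiples of the all-ones vector $\mathbf 1$, and of $\mathbf 1-e_j$ for all $j$ with at most one exception. These vectors span, so $\phi$ is constant.\qed
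\end{proof}

\begin{proof}[of Theorem \ref{main}]
Take $C=\max\{\log_2C_1,C_2\}$. Parts (a) and (c) follow from Theorems \ref{constant} and \ref{sharp} and Lemma \ref{compress}.

By that lemma, it suffices to prove (b) for $q=2$. We use induction on $n$, allowing the trivial case $X=G$. If the system is $C$-admissible, we are done. Otherwise $n$ is even, or a nonzero translation fixes $X$ or $X$ with one point removed. In each case there is a subgroup $K\ne0$ whose cosets meet $X$ in $0$, $1$ or $|K|$ points.

We use a decomposition of $(u\mid u+v)$ type. Let $X',X''\subset G/K$ consist of the cosets contained in $X$ and the cosets meeting $X$, respectively. Then $t=(|K|-1)|X'|+|X''|$. Let $U\cong\F_2^{G/K}$ be the space of words that are constant on cosets. Taking differences with a base point of each coset identifies $\F_2^G/U$ with a product of $|K|-1$ copies of $\F_2^{G/K}$. The image of $\cM$ in each copy is an anticode for $X'$. The intersection of $\cM$ with a coset of $U$ is a translate of an anticode for $X''$. With $n'=n/|K|$, induction gives
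\[
|\cM|\le2^{(|K|-1)(n'-|X'|)}\,2^{n'-|X''|}=2^{n-t},
\]
as required.\qed
\end{proof}

A set $X$ outside the scope of (c) has $d(h)\le C$ for some $h\ne0$. It is determined by $h$, by $X\triangle(X+h)$, and by one bit for each coset of $\langle h\rangle$. So there are at most $n(n+1)^{2C}2^{n/2}$ such sets. For all other sets, the distances determine the covering.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}(c), the isometries of the translational metric, linear or not, are exactly the compositions of a coordinate permutation preserving the covering with permutations of the symbols in each coordinate.
\end{corollary}

\begin{proof}
These maps are isometries. Conversely, an isometry permutes the largest anticodes, which are the cosets of basic subspaces. Since $Y$ has no nonzero period, the basic sets through a coordinate $i$ intersect in $\{i\}$. So the minimal intersections of largest anticodes with more than one word are the lines in coordinate directions. The isometry is therefore an automorphism of the Hamming graph, that is, a coordinate permutation composed with symbol permutations. Since it permutes the largest anticodes, its coordinate permutation preserves the covering.\qed
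\end{proof}

The conjecture remains open when $n$ has a small odd prime factor and $X$ is nearly periodic. These cases contain the conjecture for small groups. Indeed, for a subgroup $K$ and $X'\subset K$, adding $G\setminus K$ to $X'$ and to every member of a family turns a counterexample in $K$ into one in $G$. So the arithmetic condition in Theorem \ref{main}(b) cannot be replaced by ``$n$ is sufficiently large'' without proving the whole conjecture.

\end{document}
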